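# LaProp Revisited: Momentum and Adaptivity Couple Through the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** LaProp normalizes the gradient before accumulating momentum, so that its momentum parameter $\mu$ and adaptivity parameter $\nu$ can be chosen independently. We ask whether this independence extends to convergence. On convex quadratics it does: for all $\mu$ and $\nu$, LaProp has the learning-rate guarantee and the error-floor bound of momentum-free RMSProp. The reason is that root-mean-square normalization is a passive system. Arbitrarily close to the isotropic quadratic, however, the independence fails. In dimension $d\ge7$, if $(1-\nu)/(1-\mu)$ exceeds $16/(d-6)$ by a fixed margin and $\mu$ is close to one, LaProp with exact gradients can cycle on a strongly convex loss with any prescribed bound $\kappa>1$ on the condition number. Its safe learning rate then shrinks, and its error floor grows, by the sharp factor $1/(1-\mu)$. Conversely, a ratio below $1/(20\kappa d^2)$ guarantees convergence at a momentum-free learning rate. Thus no ratio is safe for LaProp in all dimensions, in contrast with Adam.

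## 1 Introduction

Most optimizers for large models combine two operations: averaging the gradient over time, and dividing it by a running root mean square (RMS) [2, 3]. Tuning is expensive, so one would like the two decay parameters to act independently. LaProp [1] pursues this goal by normalizing first and averaging afterwards, and later methods have adopted the same order [4, 5]. The supporting theory in Ref. [1] consists of an update bound that does not involve $\mu$, and a regret bound in which the momentum decays geometrically and the effective step size is assumed monotone. Neither shows how the parameters interact when the momentum stays on.

In this paper, we ask the following question. *If a learning rate is safe without momentum, is it safe for LaProp with every $\mu$ and $\nu$?* We use exact gradients, so the effects found here differ from the known failures caused by changing losses [6].

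There are three contributions: (1) we show that the answer is negative on almost isotropic strongly convex losses, with a critical ratio $(1-\nu)/(1-\mu)$ that is positive but decays polynomially with the dimension; (2) we prove a passivity inequality for RMS normalization, which gives a positive answer on all convex quadratics and a momentum-free error floor for logistic regression at small learning rates; (3) we show that reversing the two operations gives a positive answer on all smooth losses.

Section 2 sets up the framework and reviews what is known. Section 3 presents the non-convergence theorem, and section 4 the convergence theorems. All proofs are in the appendix.

## 2 Conceptual Framework

### 2.1 LaProp

Throughout, $\ell:\mathbb R^d\to\mathbb R$ is bounded below and has an $L$-Lipschitz gradient, and $|\cdot|$ is the Euclidean norm. Fix $\lambda,\epsilon>0$ and $\mu,\nu\in[0,1)$, and write
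$$a=1-\mu,\qquad b=1-\nu .$$
The *normalization* $z_t$ of a sequence $g_t\in\mathbb R^d$ is defined element-wise by
$$n_t=\nu n_{t-1}+bg_t^2,\qquad h_t=\sqrt{n_t}+\epsilon,\qquad z_t=g_t/h_t. \tag{1}$$
LaProp takes $g_t=\nabla\ell(\theta_t)$ and $m_0=n_0=0$, and updates
$$m_t=\mu m_{t-1}+az_t,\qquad \theta_{t+1}=\theta_t-\lambda m_t. \tag{2}$$
We omit the bias corrections, which tend to one geometrically. Up to a rescaling of $\lambda$, this is RMSProp with momentum as implemented in PyTorch. As in Ref. [1], all entries of $z_t$ and $m_t$ are bounded by $U=b^{-1/2}$.

We say that a method *converges* if $g_t\to0$. Its *error floor* is
$$\Phi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\|g_t\|_1 .$$
Both are controlled by an estimate of the form
$$\sum_{t=1}^T g_t\cdot z_t\le C+\alpha\sum_{t=1}^T|z_t|^2\qquad\text{for all }T. \tag{3}$$

**Lemma 1.** *Let $g_t=O(t)$ be any sequence satisfying (3). If $\alpha<\epsilon$, then $g_t\to0$. In all cases,*
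$$\Phi\le 2d\alpha+\sqrt2\,d\epsilon,\qquad \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\|h_t\|_1\le4d\alpha+3d\epsilon .$$

### 2.2 The Known Guarantees

For RMSProp ($\mu=0$), the descent lemma gives (3) with $\alpha=\lambda L/2$, and hence convergence for $\lambda L<2\epsilon$. Ref. [7] proves global stability in this range on strongly convex losses. Ref. [8] shows that the threshold is sharp on quadratics, and that beyond it the iterates are trapped in a region of size $O(\lambda)$.

With momentum, the standard auxiliary-iterate argument [9, 10] loses a factor $1/a$.

**Proposition 1.** *LaProp satisfies (3) with $\alpha=\lambda L/a$. In particular, it converges if $\lambda L<a\epsilon$.*

Adam avoids this loss under a dimension-free condition. It uses $\bar g_t=\mu\bar g_{t-1}+ag_t$, with $\bar g_0=0$, and the update $\theta_{t+1}=\theta_t-\lambda\bar g_t/h_t$. We record for comparison a discrete form of the energy argument in Refs. [11, 12].

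**Proposition 2.** *Adam converges if $\nu\ge\mu^4$ and $\lambda L<2\epsilon$.*

Our question is therefore whether the factor $1/a$ in Proposition 1 is real, and for which $\nu$.

## 3 Coupling Through the Dimension

### 3.1 Non-Convergence of LaProp

Let $\mathcal F_d(\delta)$ be the set of losses on $\mathbb R^d$ for which $\theta\mapsto\nabla\ell(\theta)-\theta$ is $\delta$-Lipschitz. For $\delta<1$, these losses are $(1-\delta)$-strongly convex and have $L\le1+\delta$. Other curvature scales are obtained by multiplying $\ell$ and $\epsilon$ by a common factor.

**Theorem 1** (Cycles on almost isotropic losses). *Let $\delta\in(0,1)$, let $k\ge3$ be an integer, and let $r>8/(k-2)$. There is $c=c(\delta,k,r)>0$ with the following property. Whenever*
$$1-\mu\le c,\qquad 1-\nu\ge r(1-\mu),\qquad \epsilon\le\frac{c\lambda}{1-\mu},$$
*there are $\ell\in\mathcal F_{2k+1}(\delta)$ and $\theta_1$ such that the first $2k$ coordinates of LaProp are eventually periodic, and*
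$$|g_t|\ge\frac{c\lambda}{1-\mu}\qquad\text{for all large }t .$$
*The same holds with $k=1$ when $r$ exceeds a constant $r_0(\delta)$.*

The theorem shows that the dependence on $a$ in Proposition 1 is sharp in two senses: (1) for small $\epsilon$, the worst-case floor is $\Theta(\lambda/a)$; (2) for $\epsilon=c\lambda/a$, LaProp fails although its largest effective step size satisfies $\lambda L/\epsilon=O(a)$.

It also separates LaProp from Adam. Take $d=23$, $\epsilon=2\lambda$, and $\mu=\nu$ close to one. Adam then converges on all of $\mathcal F_d(\delta)$, while LaProp with the same hyperparameters does not.

Cycles are known for RMSProp and Adam at large learning rates or with $\epsilon=0$ [8, 13, 14], and for the heavy-ball method at large step sizes [15]. The cycles above persist as the effective step size tends to zero, where RMSProp and the heavy-ball method each converge. Like Ref. [15], we design an orbit first and then interpolate a loss.

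### 3.2 Origin of the Dimension Dependence

The following picture motivates the proof. Coordinate $i$ behaves like a particle of mass $h_{t,i}$. LaProp preserves the velocity when this mass changes, so an increase in mass creates kinetic energy. The mass increases when the gradient is large compared with its RMS.

Now let a wave travel around a ring of $d$ coordinates. Each coordinate is active for a fraction $1/d$ of the time, and its squared gradient is then about $d$ times its mean square. It gains mass while moving and loses mass while at rest. The energy therefore grows at a relative rate of order $bd$, whereas friction removes it at a rate of order $a$. The two can balance once $b/a$ is of order $1/d$.

## 4 Mathematical Properties and Convergence Analysis

Our positive results start from a property of the normalization alone. Define
$$\Psi(s)=\int_0^s\frac{u^2}{(u+\epsilon)^2}\,du,\qquad P_t=\frac12\sum_{i=1}^d\Big(h_{t,i}z_{t,i}^2+\Psi(\sqrt{n_{t,i}})\Big)\ge0 .$$

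**Proposition 3** (Passivity). *For every sequence $g_t$, with $g_0=z_0=0$, and every $t\ge1$,*
$$z_t\cdot(g_t-g_{t-1})\ge P_t-P_{t-1}.$$

The formula for $P_t$ does not contain $\nu$, and the inequality also holds if $\nu$ varies arbitrarily with $t$. For $\nu=0$, the normalization is the gradient of a convex function. In that memoryless case, inequalities of this kind underlie the discrete Popov criterion [16] and the Lyapunov analysis of Lion [17]. Proposition 3 shows that one survives the memory in $n_t$.

Let $D=\ell(\theta_1)-\inf\ell$, and note that $P_1\le\|g_1\|_1/\sqrt b$.

**Theorem 2** (Separation).

*(i) If $\ell$ is a convex quadratic, then for all $\mu$ and $\nu$, LaProp satisfies (3) with $\alpha=\lambda L/2$ and $C=D/\lambda+\mu P_1/a$. Hence it converges if $\lambda L<2\epsilon$, and always $\Phi\le d\lambda L+\sqrt2\,d\epsilon$.*

*(ii) Suppose that $\ell$ is convex and $C^2$, with $\nabla^2\ell(x)\preceq e^{M\|x-y\|_\infty}\nabla^2\ell(y)$ for all $x,y$. If $2M\lambda\le a\sqrt b$, then LaProp satisfies (3) with $\alpha=2\lambda L$ and $C=D/\lambda+4\mu P_1/a$.*

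Part (i) extends the sharp quadratic guarantee for RMSProp [7, 8] to every momentum. As a bound uniform in $(\mu,\nu)$, its leading floor term is optimal within a factor of two. Indeed, for $\mu=\nu=0$, $\ell=L|\theta|^2/2$ and $\lambda L>2\epsilon$, there is a two-cycle with $\Phi=d(\lambda L/2-\epsilon)$.

The assumption in part (ii) is quasi-self-concordance. It holds for logistic regression, with $M$ the largest $\ell_1$ norm of a feature vector [18]. By Theorem 1, it cannot be replaced by a bound on the condition number.

Next we show that the coupling disappears when the adaptivity is slow enough for the given dimension.

**Theorem 3** (Slow adaptivity). *Let $\ell$ be $\sigma$-strongly convex, let $\kappa=L/\sigma$, and let $\lambda L\le\epsilon$. Put $H=\limsup_T T^{-1}\sum_{t\le T}\|h_t\|_\infty$. LaProp converges if*
$$\frac d2\log\frac1\nu<\Big(\frac6a+\frac{2H}{\lambda\sigma}\Big)^{-1}. \tag{4}$$
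*Moreover, it converges from every $\theta_1$ if $b\le a/(20\kappa d^2)$.*

Call a ratio $r$ *safe* if, for all sufficiently small $a$, all $b\le ra$ and all $\lambda L\le\epsilon$, LaProp converges from every $\theta_1$ on every strongly convex loss on $\mathbb R^d$ with condition number at most $\kappa$. Let $r_*(d,\kappa)$ be the supremum of the safe ratios. For $\kappa>1$ and $d\ge7$, Theorems 1 and 3 give
$$\boxed{\ \frac1{20\kappa d^2}\le r_*(d,\kappa)\le\frac{16}{d-6}\ }$$
where for even $d$ we add one idle coordinate in Theorem 1. The corresponding ratio for Adam is at least $4$ in every dimension.

We do not determine the exact power of $d$. However, the cycles that we construct around a ring have $H\le\lambda\sigma/a$, and (4) excludes such trajectories when $d\log(1/\nu)<a/4$. For trajectories of this kind, the order $1/d$ is sharp.

Finally, passivity identifies an order of operations that needs no relation between $\mu$ and $\nu$.

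**Theorem 4** (Reversed order). *Let $z_t$ be the normalization of the averaged gradient $\bar g_t$, and let $\theta_{t+1}=\theta_t-\lambda z_t$. If $\lambda L<2\epsilon$, this method converges for all $\mu$ and $\nu$, whether or not $\ell$ is convex.*

Up to bias corrections and the placement of $\epsilon$, this is the AdaMomentum algorithm of Ref. [19]. It has the same update bound $b^{-1/2}$ as LaProp.

## 5 Conclusion

LaProp separates momentum from adaptivity on quadratics, but arbitrarily small variations of the curvature can couple them through the dimension. Reversing its two operations removes this coupling. Our results concern exact gradients and constant hyperparameters, without bias corrections. The constant $c$ in Theorem 1 is small, and we do not claim that the cycles are attracting or that they occur at $\mu=0.9$. The exact decay of $r_*(d,\kappa)$ remains open.

## Appendix A. Mathematical Proofs

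Write $\ell_t=\ell(\theta_t)$, $\theta_0=\theta_1$ and $v_t=\theta_{t+1}-\theta_t$. For LaProp, define $w_t=\theta_t+(\mu/a)v_{t-1}$. Then
$$v_t=\mu v_{t-1}-\lambda az_t,\qquad w_{t+1}=w_t-\lambda z_t. \tag{5}$$
Since the updates are bounded, $g_t=O(t)$.

### A.1 Proof of Lemma 1

We have $g_t\cdot z_t\ge\epsilon|z_t|^2$, so $\alpha<\epsilon$ forces $z_t\to0$. The element-wise inequality $n_t\le\nu n_{t-1}+2bz_t^2(n_t+\epsilon^2)$ then gives $n_t\to0$, and hence $g_t\to0$.

For the other claims, fix a coordinate. Put $x_t=\sqrt{g_t^2+\epsilon^2}$ and $q_t=\sqrt{n_t+\epsilon^2}$, so that
$$bx_t^2=q_t^2-\nu q_{t-1}^2,\qquad q_0\le q_t\le h_t\le\sqrt2\,q_t .$$
As in Ref. [20], the inequality $u\ge1+\log u$ gives
$$z_t^2\le x_t^2/q_t^2\le1+\frac{2\nu}b\log\frac{q_t}{q_{t-1}}. \tag{6}$$
Thus $\sum_{t\le T}z_t^2\le T+O(\log T)$.

Next, $x_t^2/q_t\ge(q_t-\sqrt\nu\,q_{t-1})/b$. Summing gives $\sum q_t\le2\sum x_t^2/q_t$, and Cauchy–Schwarz then gives $\sum x_t\le\sqrt2\sum x_t^2/q_t$. Since $x_t^2/q_t\le\sqrt2\,g_tz_t+\epsilon$, we obtain
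$$\sum_{t\le T}|g_t|\le2\sum_{t\le T}g_tz_t+\sqrt2\,\epsilon T,\qquad \sum_{t\le T}h_t\le4\sum_{t\le T}g_tz_t+3\epsilon T .$$
Sum over the coordinates and apply (3). ∎

### A.2 Proof of Proposition 1

The descent lemma along $w_t$ gives
$$\sum_{t\le T}z_t\cdot\nabla\ell(w_t)\le\frac D\lambda+\frac{\lambda L}2\sum_{t\le T}|z_t|^2. \tag{7}$$
We have $|\nabla\ell(w_t)-g_t|\le(\lambda L\mu/a)|m_{t-1}|$, and Jensen's inequality gives $\sum|m_t|^2\le\sum|z_t|^2$. By Cauchy–Schwarz, (3) holds with $\alpha=\lambda L(1/2+\mu/a)\le\lambda L/a$. ∎

### A.3 Proof of Proposition 2

In each coordinate, put $s_t=\sqrt{n_t}$, $u_t=\bar g_t/h_t$ and $A_t=s_t+\mu\epsilon$. Since $s_t\ge\mu^2s_{t-1}$ and $\mu+\mu^3\ge2\mu^2$, we have $A_tA_{t-1}\ge\mu^2h_{t-1}^2$. Therefore
$$ag_tu_t=h_tu_t^2-\mu h_{t-1}u_{t-1}u_t\ge a\epsilon u_t^2+\tfrac12(A_tu_t^2-A_{t-1}u_{t-1}^2).$$
By the descent lemma, $\ell_{t+1}+\frac\lambda{2a}\sum_iA_{t,i}u_{t,i}^2$ decreases by at least $\lambda(\epsilon-\lambda L/2)|u_t|^2$ at step $t$. Hence $u_t\to0$ and $\ell_t$ is bounded. Since $|g_t|^2\le2L(\ell_t-\inf\ell)$, the sequence $h_t$ is bounded. Thus $\bar g_t\to0$, and so $g_t\to0$. ∎

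### A.4 Proof of Proposition 3

In each coordinate, $g_t=h_tz_t$ gives
$$2z_t(g_t-g_{t-1})=h_tz_t^2-h_{t-1}z_{t-1}^2+h_{t-1}(z_t-z_{t-1})^2+(s_t-s_{t-1})z_t^2,$$
where $s_t=\sqrt{n_t}$. The number $s_t$ lies between $s_{t-1}$ and $|g_t|$. Hence $z_t^2\ge\Psi'(s_t)$ when $s_t>s_{t-1}$, and $z_t^2\le\Psi'(s_t)$ when $s_t<s_{t-1}$. Using the convexity of $\Psi$,
$$(s_t-s_{t-1})z_t^2\ge(s_t-s_{t-1})\Psi'(s_t)\ge\Psi(s_t)-\Psi(s_{t-1}).$$
Sum over the coordinates. ∎

### A.5 Proof of Theorem 1

We prescribe periodic gradients, compute the iterates they produce, and interpolate a loss. One construction covers $b\ge r_0a$, and another covers $ra\le b\le r_0a$. An extra coordinate then steers LaProp from zero buffers onto the cycle.

**Step 1: interpolation.** We use Wells's extension theorem [21]. Values $\varphi(x)$ and vectors $e(x)$ on a closed subset of $\mathbb R^d$ extend to a function with $\nabla\varphi=e$ on that set and $\Lambda$-Lipschitz gradient, provided that
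$$E(x,y):=\varphi(y)-\varphi(x)-\tfrac12\big(e(x)+e(y)\big)\cdot(y-x)\le\frac\Lambda4|x-y|^2-\frac{|e(x)-e(y)|^2}{4\Lambda}$$
for all $x,y$ in the set. In particular, $\Lambda=5B$ is admissible if
$$|e(x)-e(y)|\le B|x-y|,\qquad |E(x,y)|\le B|x-y|^2. \tag{8}$$

**Step 2: periodic responses.** For even $N$, call a sequence $X_t$, $t\in\mathbb Z$, *antiperiodic* if $X_{t+N/2}=-X_t$. Such a sequence satisfies
$$\max_t|X_t|\le\frac14\sum_{t=1}^N|X_t-X_{t-1}|. \tag{9}$$
Given an antiperiodic input $g_t$, equations (1)–(2) have a unique solution with $n$ periodic and $z,m,\theta$ antiperiodic. We call it the *response* to $g$. It depends continuously on $g$, and by (6) each coordinate of $z$ has mean square at most one. The *circulation* of an $N$-periodic sequence $e$ along the response is
$$\Gamma(e)=\sum_{t=1}^N\tfrac12(e_t+e_{t+1})\cdot v_t .$$

Let $\gamma$ be an embedded closed curve of period $\Pi$, with $\gamma(\tau+\Pi/2)=-\gamma(\tau)$ and with a Lipschitz, nowhere vanishing derivative. Fix a small $\eta_0>0$. For all sufficiently small $a$, we can choose an even $N$ such that
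$$\Delta:=\Pi/N,\qquad \eta:=a/\Delta\in[\eta_0/2,\eta_0],\qquad \Delta\le\eta^3 .$$
Below, constants in $O(\cdot)$ are independent of $\eta_0,a,b,\lambda,\epsilon$, and are uniform in a shape parameter $p$. We choose $\eta_0$ after these constants, and choose $c$ last.

**Lemma 2.** *Let $R>0$, and suppose that a response satisfies*
$$\sum_{t=1}^N\Big|\frac{\lambda a}{R\Delta}z_t+\gamma'(t\Delta)-\gamma'((t-1)\Delta)\Big|=O(\eta). \tag{10}$$

*(i) The error $Y_t=\theta_t/R-\gamma(t\Delta)$ satisfies $Y_t=O(\eta)$ and $Y_{t+1}-Y_t=O(\eta\Delta)$.*

*(ii) If $e$ is $N$-periodic, $e_{t+1}-e_t=O(\eta R\Delta)$ and $\Gamma(e)=0$, then there is a function $\varphi$ with $O(\eta)$-Lipschitz gradient such that $\nabla\varphi(\theta_t)=e_t$ for all $t$.*

*Proof.* Put $V_t=v_t/(R\Delta)$ and $X_t=V_t-\gamma'(t\Delta)$. By (5),
$$V_t-V_{t-1}=-\eta\Delta V_{t-1}-\frac{\lambda a}{R\Delta}z_t .$$
Equations (9) and (10) give $\max|X_t|=O(\eta)(1+\max|X_t|)$, so $X_t=O(\eta)$. Then $Y_{t+1}-Y_t=\Delta\cdot X_t+O(\Delta^2)$, and (9) proves (i).

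For (ii), define $\varphi_{t+1}-\varphi_t=\frac12(e_t+e_{t+1})\cdot v_t$. These values are periodic because $\Gamma(e)=0$. Let $s$ and $t$ be at cyclic distance $j$. Since $\gamma$ is a regular embedded curve, (i) gives
$$|\theta_t-\theta_s|\ge(c_\gamma-O(\eta))\,jR\Delta$$
for some $c_\gamma>0$. Along the shorter arc from $s$ to $t$, the sequence $e$ varies by $O(\eta jR\Delta)$, and the path has length $O(jR\Delta)$. Hence $E(\theta_s,\theta_t)=O(\eta j^2R^2\Delta^2)$, and (8) holds with $B=O(\eta)$. ∎

**Step 3: fast adaptivity, in two dimensions.** Let $\chi(\tau)=\tau(2-\tau)/2$ on $[0,2]$, extended by $\chi(\tau+2)=-\chi(\tau)$. Then $\chi''=-\operatorname{sgn}\chi$ almost everywhere. The curve
$$\gamma(\tau)=(\chi(\tau),\chi(\tau+1))$$
consists of one monotone arc in each quadrant, and satisfies our assumptions with $\Pi=4$. For $|p|\le1$, set
$$G=\chi+p\chi^2\chi',\qquad R=\frac{\lambda a}{\Delta^2}=\frac{\lambda\eta^2}a,\qquad g_t=R\big(G(t\Delta),G(t\Delta+1)\big).$$
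The function $G$ is Lipschitz, has the sign of $\chi$, and satisfies $|G|\ge|\chi|/2$.

Let $r_0=16\eta_0^{-4}$ and suppose that $b\ge r_0a$. Then $\Delta/b\le\eta^3$. For small $c$ we also have $\epsilon\le\eta^3R$. In each coordinate, Minkowski's inequality gives
$$\big|\sqrt{n_t}-|g_t|\big|\le\Big(\sum_{j\ge0}b\nu^j(g_{t-j}-g_t)^2\Big)^{1/2}=O(R\Delta/b).$$
Thus $h_t=|g_t|+O(\eta^3R)$, and so $z_t=\operatorname{sgn}g_t+O(\eta)$ wherever $|\chi|\ge\eta^2$.

The remaining times form a fraction $O(\eta^2)$ of the period. By Cauchy–Schwarz and the mean-square bound on $z$, they contribute $O(\eta)$ to the mean of $|z_t-\operatorname{sgn}g_t|$. Since $\lambda a/(R\Delta)=\Delta$, this proves (10).

Put $e_t=g_t-\theta_t$. Lemma 2(i) gives
$$e_{t+1}-e_t=O\big((|p|+\eta)R\Delta\big),\qquad \Gamma(e)=R^2\Big(2p\int_0^4\chi^2\chi'^2\,d\tau+O(\eta)\Big).$$
By continuity, $\Gamma(e)=0$ for some $p=O(\eta)$. Lemma 2(ii) now gives a loss $\ell=|\theta|^2/2+\varphi\in\mathcal F_2(O(\eta))$ with $\nabla\ell(\theta_t)=g_t$. On this cycle, $|g_t|\ge R\min|\gamma|/2$.

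We fix $\eta_0$ for this step small enough in terms of $\delta$, allowing for the further $O(\eta)$ added in Step 5. This fixes $r_0=r_0(\delta)$. The next step uses a separate $\eta_0$, and its constants may depend on $r_0$.

**Step 4: a wave on a ring, in $2k$ dimensions.** Suppose that $ra\le b\le r_0a$. Identify $\mathbb R^{2k}$ with $\mathbb C^k$, and write $\langle\cdot\rangle$ for the mean over a period. For $p>0$, let $\psi(\tau)\in\mathbb R^k$ be the unit vector with
$$\psi_j(\tau)\propto\exp\big(p\cos(\tau-2\pi j/k)\big).$$
Subtracting the mean over $j$ from $\log\psi_j$ recovers $p\cos(\tau-2\pi j/k)$. Since $k\ge3$, it follows that $\psi$ is an embedding of the circle. Its entries are positive, so the points $e^{\mathrm i\vartheta}\psi(\tau)$ form an embedded torus.

*The potential.* On this torus, prescribe
$$F_1=0,\quad\nabla F_1=-2\mathrm ie^{\mathrm i\vartheta}\psi',\qquad F_2=-\tfrac12|\psi'|^2,\quad\nabla F_2=-e^{\mathrm i\vartheta}\psi'' .$$
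The tangent vectors are $\mathrm ie^{\mathrm i\vartheta}\psi$ and $e^{\mathrm i\vartheta}\psi'$. Using $\psi\cdot\psi'=0$, we see that the prescribed gradients agree with the tangential derivatives of the prescribed values.

Extend each function affinely in the normal directions, and cut it off inside a tubular neighborhood. This gives smooth, compactly supported $F_1$ and $F_2$, depending smoothly on $p$ in any compact interval of $(0,\infty)$. For $K\in\mathbb N+\frac14$, put
$$F(x)=\frac{|x|^2}2+\frac{F_1(x)}K+\frac{F_2(x)}{K^2},\qquad\gamma(\tau)=e^{\mathrm iK\tau}\psi(\tau),\qquad G=\nabla F(\gamma).$$
Differentiation gives $\gamma''=-K^2G$. Also $G\cdot\gamma=1+|\psi'|^2/K^2$, so $|G|\ge1$.

Since $\gamma(\tau+2\pi)=\mathrm i\gamma(\tau)$, the curve is embedded and satisfies our assumptions with $\Pi=8\pi$. This symmetry and the cyclic symmetry of $\psi$ show that all $2k$ real coordinates $G_i$ have the same mean square, which we call $S^2$.

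*The pumping coefficient.* Define
$$J(p)=\frac1{\langle|\gamma'|^2\rangle}\sum_{i=1}^{2k}\Big\langle\Big(\frac{G_i^2}{S^2}-1\Big)\gamma_i'^2\Big\rangle .$$
As $K\to\infty$, we have $S^2\to1/(2k)$ and $\langle|\gamma'|^2\rangle/K^2\to1$. Moreover,
$$K^{-2}\sum_iG_i^2\gamma_i'^2=2\cos^2(K\tau)\sin^2(K\tau)\sum_j\psi_j^4+O(1/K).$$
By the Riemann–Lebesgue lemma,
$$J(p)\longrightarrow\frac k2\Big\langle\sum_j\psi_j^4\Big\rangle-1 .$$
This limit tends to $-1/2$ as $p\to0$, and to $(k-2)/2$ as $p\to\infty$. Since $r>8/(k-2)$, we can fix $0<p_0<p_1$, and then a large $K$, such that
$$J(p_0)<0,\qquad rJ(p_1)>4,\qquad F\in\mathcal F_{2k}(\delta/2)\ \text{ for all }p\in[p_0,p_1]. \tag{11}$$

*The response.* Set
$$\bar h=\frac{\lambda a}{K^2\Delta^2}=\frac{\lambda\eta^2}{K^2a},\qquad R=\frac{\bar h}S,\qquad g_t=RG(t\Delta).$$
For small $c$, we have $\epsilon\le\eta\bar h$. The response $n_t$ is an average of $g^2$ over one period, with weights proportional to $\nu^j$, $0\le j<N$. Since $bN=O(\eta)$, we get $n_{t,i}=\bar h^2(1+O(\eta))$. Together with $n_t-n_{t-1}=b(g_t^2-n_{t-1})$, this gives
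$$h_{t,i}=\bar h(1+O(\eta)),\qquad h_{t,i}-h_{t-1,i}=\frac{b\bar h}2\Big(\frac{G_i(t\Delta)^2}{S^2}-1+O(\eta)\Big). \tag{12}$$
In particular,
$$\frac{\lambda a}{R\Delta}z_t=-\Delta\cdot\gamma''(t\Delta)+O(\eta\Delta),$$
so (10) holds. By Lemma 2(i), $v_t=R\Delta(\gamma'(t\Delta)+O(\eta))$.

*The energy balance.* By (5),
$$\lambda ag_t=-h_t(v_t-v_{t-1})-ah_tv_{t-1}.$$
Take the inner product with $v_t+v_{t-1}$, and sum by parts over a period. This gives the exact identity
$$2\lambda a\,\Gamma(g)=\sum_{t,i}\Big[(h_{t,i}-h_{t-1,i})v_{t-1,i}^2-ah_{t,i}v_{t-1,i}(v_{t,i}+v_{t-1,i})\Big].$$
Substituting (12), the estimate for $v_t$, and $aN=8\pi\eta$, we obtain
$$\Gamma(g)=\frac{2\pi\eta R^2\langle|\gamma'|^2\rangle}{K^2}\Big(\frac baJ(p)-4+O(\eta)\Big). \tag{13}$$

Let $e_t=g_t-R\nabla F(\theta_t/R)$. The subtracted term is the gradient of $R^2F(\cdot/R)$. By Taylor's theorem on each edge, its circulation is $O(NR^2\Delta^2)=O(\eta^3R^2)$. Hence (13) also holds for $\Gamma(e)$. By (11) and continuity, $\Gamma(e)=0$ for some $p\in[p_0,p_1]$.

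Finally,
$$e_t=R\big[\nabla F(\gamma(t\Delta))-\nabla F(\gamma(t\Delta)+Y_t)\big].$$
The second and third derivatives of $F$ are bounded, so Lemma 2(i) gives $e_{t+1}-e_t=O(\eta R\Delta)$. Lemma 2(ii) then gives
$$\ell=R^2F(\cdot/R)+\varphi\in\mathcal F_{2k}(\delta/2+O(\eta)),$$
with $\nabla\ell(\theta_t)=g_t$ and $|g_t|\ge R$.

**Step 5: starting from zero buffers.**

**Lemma 3.** *Let $\ell\in\mathcal F_d(\delta')$ with $\delta'\le1$. Suppose that an antiperiodic input $g$ and its response satisfy $g_t=\nabla\ell(\theta_t)$, and that $\beta:=\sqrt d\,aN\le1$. Then there are a loss in $\mathcal F_{d+1}(\delta'+100\beta)$ and a starting point such that, for all large $t$, the first $d$ coordinates of LaProp's iterate and gradient equal $\theta_t$ and $g_t$.*

*Proof.* We first construct inputs leading to the cycle, and then use a new coordinate as a clock to realize them as gradients.

*A slow ramp.* In the response to any antiperiodic input, iterating (2) over half a period gives $|m_{t,i}|\le aN/2$, because the mean of $|z_{t,i}|$ is at most one. Thus $|m_t|\le\beta/2$ for each input $\zeta g$, $0\le\zeta\le1$. Since $\nabla\ell$ is $2$-Lipschitz, we also have $|g_{t+1}-g_t|\le\lambda\beta$.

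Feed zero buffers with $\hat g_t=\zeta_tg_t$, where $\zeta_t=\min(1,t/t_1)$. The buffers have exponentially fading memory, and the map $(g,n)\mapsto z$ is uniformly continuous on bounded sets. Hence, as $t_1\to\infty$, the difference between $\hat m_t$ and the response to the frozen input $\zeta_tg$ tends to zero uniformly in $t$. For each fixed $t$, both $\hat m_t$ and $\hat g_t$ tend to zero. For large $t_1$, we therefore have
$$|\hat m_t|<\beta(1-\mu^t),\qquad|\hat g_{t+1}-\hat g_t|<2\lambda\beta(1-\mu^t)\qquad(t\ge1), \tag{14}$$
with a uniform margin at large times.

*Exact arrival.* After time $t_1$, the buffers approach the periodic ones. We make them agree exactly by arbitrarily small changes at a late time, one coordinate at a time. A coordinate in which $g$ vanishes identically needs no change. Otherwise, every period contains a time with $g_t>0\ge g_{t+1}$.

For $\nu>0$, consider at such a time the map $(g_t,g_{t+1})\mapsto(n_{t+1},m_{t+1})$, with the earlier buffers fixed. The differential of $n_{t+1}$ is nonzero, and its kernel is spanned by a vector $(x,1)$ with $x\ge0$. Along this vector, the derivative of $m_{t+1}$ is
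$$a\Big(\mu x\,\frac{\partial z_t}{\partial g_t}+\frac1{h_{t+1}}\Big)>0,$$
since $z_t$ increases with $g_t$. The map therefore has an invertible differential, and the implicit function theorem supplies the correction. For $\nu=0$, the buffer $n$ has no memory and $z_t$ is strictly increasing in $g_t$, so changing one input suffices.

Thus (14) still holds, and the inputs and buffers are the periodic ones from some time $T$ onwards. Define $\hat\theta_t$ by $\hat\theta_T=\theta_T$ and $\hat\theta_{t+1}=\hat\theta_t-\lambda\hat m_t$.

*The clock.* Let $y_t$ be the LaProp iterates on $y^2/2$, started at a large $y_1$. As $y_1\to\infty$, their normalized gradients tend to $(1-\nu^t)^{-1/2}\ge1$ for each fixed $t$. For large $y_1$, we therefore have
$$y_t-y_{t+1}\ge\tfrac12\lambda(1-\mu^t)\quad(t\le T),\qquad y_T>\lambda U/a. \tag{15}$$
The sequence $y_t$ decreases until it first becomes nonpositive. During any later run of positive values, its upward steps are bounded by $\lambda U,\mu\lambda U,\mu^2\lambda U,\dots$, so it stays at most $\lambda U/a$. Hence $y_t\le y_T$ for all $t\ge T$.

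*The loss.* Put $e_t=\hat g_t-\nabla\ell(\hat\theta_t)$, so that $e_T=0$. By (14) and (15), for $t<T$,
$$|\hat\theta_{t+1}-\hat\theta_t|\le2\beta(y_t-y_{t+1}),\qquad|e_{t+1}-e_t|\le8\beta(y_t-y_{t+1}).$$
At the points $(\hat\theta_t,y_t)$, $t\le T$, prescribe gradients $(e_t,0)$ and values given by the trapezoid rule with $\varphi_T=0$. On the half-space $y\le y_T$, prescribe zero values and zero gradients.

For two path points with $s<t$, we have
$$|e_s-e_t|\le8\beta(y_s-y_t),\qquad |E|\le16\beta^2(y_s-y_t)^2 .$$
Similarly, $|e_s|\le8\beta(y_s-y_T)$ and $|\varphi_s|\le16\beta^2(y_s-y_T)^2$, and the $s$-th point is at distance $y_s-y_T$ from the half-space. Thus (8) holds on the whole set with $B=20\beta$.

Let $\varphi$ be the extension. By induction, LaProp on $\ell(\theta)+y^2/2+\varphi(\theta,y)$, started at $(\hat\theta_1,y_1)$, follows $(\hat\theta_t,y_t)$ for all $t$. ∎

In both constructions, $aN=\Pi\eta$, so Lemma 3 adds only $O(\eta)$ to the Lipschitz constant. For small $\eta_0$, the resulting losses lie in $\mathcal F_3(\delta)$ and $\mathcal F_{2k+1}(\delta)$, respectively. In the first case, we can reach dimension $2k+1$ by adding quadratic coordinates started at zero. In both cases, the gradient on the cycle is at least a positive constant times $\lambda/a$. Decreasing $c$ completes the proof of Theorem 1. ∎

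### A.6 Proof of Theorem 2

(i) The gradient is affine, so $\nabla\ell(w_1)=g_1$ and
$$\nabla\ell(w_t)=g_t+\frac\mu a(g_t-g_{t-1})\qquad(t\ge2).$$
By Proposition 3, the left side of (7) is at least $\sum_{t\le T}g_t\cdot z_t-\mu P_1/a$. This proves (3), and Lemma 1 gives the remaining claims.

(ii) Define
$$B_t=\int_0^1\nabla^2\ell(\theta_t+\tau v_t)\,d\tau,\qquad W_t=m_t^\top B_tm_t\ge0 .$$
Then $g_{t+1}-g_t=-\lambda B_tm_t$. Corresponding points of consecutive segments are within $\lambda U$ in the maximum norm, and $M\lambda U\le a/2$. Hence $B_t\preceq e^{a/2}B_{t-1}$.

For $t\ge2$, expand $m_t=\mu m_{t-1}+az_t$ and apply Proposition 3 to the cross term:
$$e^{-a/2}W_t\le m_t^\top B_{t-1}m_t\le\mu^2W_{t-1}+\frac{2\mu a}\lambda(P_{t-1}-P_t)+a^2L|z_t|^2 .$$
Also $W_1\le a^2L|z_1|^2$ and $e^{-a/2}-\mu^2\ge a/2$. Summation gives
$$\frac a2\sum_{t\le T}W_t+\mu^2W_T\le\frac{2\mu a}\lambda P_1+a^2L\sum_{t\le T}|z_t|^2. \tag{16}$$

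Next, use $az_t=m_t-\mu m_{t-1}$ and $g_t\cdot m_t=g_{t+1}\cdot m_t+\lambda W_t$ to obtain
$$\sum_{t\le T}g_t\cdot z_t=\sum_{t\le T}g_{t+1}\cdot m_t+\frac\lambda a\sum_{t\le T}W_t+\frac\mu a\,g_{T+1}\cdot m_T .$$
By convexity, $\lambda g_{t+1}\cdot m_t\le\ell_t-\ell_{t+1}$.

To bound the last term, note that the segment from $\theta_T$ to $w_{T+1}$ contains $\theta_{T+1}$ and has maximum-norm length at most $\lambda U/a$. The Hessian on it is therefore at most $e^{1/2}B_T\preceq2B_T$. Taylor's theorem gives
$$\inf\ell\le\ell(w_{T+1})\le\ell_{T+1}-\frac{\lambda\mu}a\,g_{T+1}\cdot m_T+\frac{\lambda^2\mu^2}{a^2}W_T .$$
Combining these estimates,
$$\sum_{t\le T}g_t\cdot z_t\le\frac D\lambda+\frac\lambda{a^2}\Big(a\sum_{t\le T}W_t+\mu^2W_T\Big).$$
The bracket is at most twice the right side of (16), which proves the claim. ∎

### A.7 Proof of Theorem 3

Translate so that the minimizer and the minimum are zero, and write $\|x\|_h^2=\sum_ih_ix_i^2$. We add the mechanical energy to the heavy-ball potential of Ref. [9]:
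$$\mathcal E_t(h)=\ell_t+\frac\mu{2\lambda a}\|v_{t-1}\|_h^2+\mu\ell_{t-1}+\frac a{2\lambda}\|w_t\|_h^2 .$$

First freeze the weights at $h=h_t$. All their entries are at least $\lambda L$. The descent lemma, (5) and Young's inequality give
$$\ell_{t+1}-\ell_t+\frac\mu{2\lambda a}\big(\|v_t\|_h^2-\|v_{t-1}\|_h^2\big)\le-\frac{\|v_t\|_h^2}{2\lambda}.$$
Smoothness and convexity give $g_t\cdot\theta_t\ge\ell_t+|g_t|^2/(2L)$ and $g_t\cdot v_{t-1}\ge\ell_t-\ell_{t-1}$. Therefore
$$\frac a{2\lambda}\big(\|w_{t+1}\|_h^2-\|w_t\|_h^2\big)=-a\,g_t\cdot w_t+\frac{a\lambda}2\,g_t\cdot z_t\le-a\ell_t-\mu(\ell_t-\ell_{t-1}).$$
Adding the two inequalities,
$$\mathcal E_{t+1}(h_t)\le\mathcal E_t(h_t)-Q_t,\qquad Q_t:=a\ell_t+\frac{\|v_t\|_{h_t}^2}{2\lambda}.$$

We also have $\ell_{t+1}\le2\ell_t+L|v_t|^2$, $w_{t+1}=\theta_t+v_t/a$ and $|\theta_t|^2\le2\ell_t/\sigma$. With $H_t=\|h_t\|_\infty$, these give
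$$\mathcal E_{t+1}(h_t)\le\Big(\frac5a+\frac{2H_t}{\lambda\sigma}\Big)Q_t .$$
Consequently,
$$\mathcal E_{t+1}(h_t)\le\exp\Big[-\Big(\frac6a+\frac{2H_t}{\lambda\sigma}\Big)^{-1}\Big]\,\mathcal E_t(h_t). \tag{17}$$

Changing the weights from $h_t$ to $h_{t+1}$ multiplies the energy by at most
$$\exp\sum_i\big(\log(h_{t+1,i}/h_{t,i})\big)_+ .$$
Each $\log h_{t,i}$ falls by at most $\frac12\log(1/\nu)$ per step, and is $O(\log t)$. Its total upward variation up to time $T$ is therefore at most $\frac T2\log(1/\nu)+O(\log T)$. Combine this with (17), and apply Jensen's inequality to the decay rates. Under (4), the energy tends to zero exponentially, so LaProp converges.

Now let $b\le a/(20\kappa d^2)$. If $\epsilon>\lambda L/a$, Proposition 1 already gives convergence. Otherwise, Proposition 1 and Lemma 1 give $H\le7d\lambda L/a$, so the right side of (4) is at least $a/(20\kappa d)$. Since $\log(1/\nu)<2b$, condition (4) holds. ∎

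### A.8 Proof of Theorem 4

We have $g_t=\bar g_t+(\mu/a)(\bar g_t-\bar g_{t-1})$. Apply Proposition 3 to the sequence $\bar g_t$, for which $P_0=0$, and then use the descent lemma:
$$\sum_{t\le T}\bar g_t\cdot z_t\le\sum_{t\le T}g_t\cdot z_t\le\frac D\lambda+\frac{\lambda L}2\sum_{t\le T}|z_t|^2 .$$
The updates are bounded, so $\bar g_t=O(t)$. Lemma 1 gives $\bar g_t\to0$, and hence $g_t\to0$. ∎
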